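# BANDWIDTH CHOICE FOR DENSITY ESTIMATION FROM NONSMOOTH FUNCTIONS OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

We study kernel density estimation when the data are a measurable function of a stationary Gaussian sequence. We assume only that the Gaussian covariances tend to zero and that the marginal density lies in $L^p$ for some $p>2$. For bounded, symmetric, nonnegative kernels with finite variance, the bandwidth that is best for independent data is shown to minimize mean integrated squared error to first order. This becomes false if $p=2$ is allowed, or if decay of the covariances is weakened to ergodicity. For Lipschitz kernels with sufficiently light tails, ordinary cross-validation over $[n^{-1},1]$ attains the same risk, and we determine exactly when it also attains the expected minimum of integrated squared error. For twice differentiable densities and power-law covariances, the boundary at which the optimal bandwidth itself changes is shown to depend on the roughness of the transformation.

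*AMS subject classifications.* Primary 62G07; secondary 62M10.

*Key words and phrases.* Bandwidth, cross-validation, Gaussian subordination, Hermite expansion, long memory, $U$-statistic.

## 1. Introduction

For independent data, first-order optimal bandwidth choice needs no smoothness: Stone (1984) proved that cross-validation is asymptotically optimal for every bounded density. Less is known under dependence. Hart and Vieu (1990) treated rapidly mixing sequences. Hall, Lahiri and Truong (1995), henceforth HLT, admitted long memory through the model $X_i=a(Y_i)$, where $\{Y_i\}$ is a stationary Gaussian sequence with covariances $\gamma(i)$. From an expansion of mean integrated squared error (MISE), their Theorem 2.2, they concluded that the optimal bandwidth $h^*$ for independent data remains first-order optimal however long the memory. For $\gamma(i)\sim ci^{-\alpha}$ they found that the true minimizer $h_0$ is asymptotic to $h^*$ when $\alpha>\frac25$.

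The other closest work is as follows. Hall and Hart (1990) showed, for linear processes, that MISE is approximately its value under independence plus a multiple of the variance of the sample mean. Mielniczuk (1997) extended this under conditions on the bivariate densities. Claeskens and Hall (2002) described the fluctuations of integrated squared error and of the cross-validation bandwidth for functions of Gaussian processes. Kulik and Lorek (2011) obtained related results for regression.

These long-memory results concern smooth models. HLT require $a$ to be monotone and seven times differentiable, with growth conditions on the derivatives of its inverse. Their theorem on cross-validation, whose proof is omitted, also assumes a symmetric transformation and power-law covariances. For asymmetric transformations with $\alpha\le\frac45$, they leave open whether their plug-in rule attains the minimum risk.

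Here $a$ is any Borel function such that $X_i$ has a density $f\in L^p$ for some $p>2$. The covariances need only tend to zero, at any speed and with any pattern of signs. Under these assumptions, and the kernel conditions stated below, we prove the following.

* Uniformly in the bandwidth, MISE is asymptotic to its value under independence plus a term free of the bandwidth. Hence $h^*$ is first-order optimal (Theorem 2.1).
* Neither $p>2$ nor $\gamma(i)\to0$ can simply be dropped (Theorem 3.1).
* Leave-one-out cross-validation attains the minimum MISE to first order. When $f''\in L^2$, so does any consistent, trimmed plug-in rule (Theorem 4.1).
* An explicit condition decides whether cross-validation also matches, in expectation, the best bandwidth for the sample at hand (Theorem 4.2).

When $f''\in L^2$ and $\gamma(i)\sim ci^{-\alpha}$, we also show that the boundary $\frac25$ is special to smooth transformations. The boundary valid for all transformations is $\frac45$ (Theorem 2.2).

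The Hermite expansion of the empirical distribution that we use comes from Dehling and Taqqu (1989), and was applied to densities by Csörgő and Mielniczuk (1995). Our main new tool, proved in Section 5, is a maximal inequality over bandwidths for degenerate $U$-statistics. It loses no logarithmic factor in the dependence term, which is why no rate is needed for $\gamma$. Related moment bounds for weakly correlated Gaussian variables are due to Taqqu (1977) and Bardet and Surgailis (2013). For long-memory $U$-processes, see Lévy-Leduc et al. (2011).

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, $\mathcal F$ for the Fourier transform, and $|V|_q=(E|V|^q)^{1/q}$. Derivatives of densities are weak derivatives. Throughout, $K$ is a bounded symmetric probability density with finite variance $\mu_2$. Put $R(K)=\|K\|^2$, $J=K*K$, $\kappa=\mathcal FK$ and, for any function $G$, $G_h(x)=h^{-1}G(x/h)$. Define
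$$
\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \Delta(h)=\|\hat f_h-f\|^2,\qquad M(h)=E\Delta(h).
$$
Let $M^*$ be the version of $M$ for independent data with density $f$, and let $h_0$ and $h^*$ be any minimizers of $M$ and $M^*$. Constants $C$ do not depend on $n$, $h$ or summation indices.

Let $e_k$ be the orthonormal Hermite polynomials for the standard normal density $\varphi$. We use two classical facts [see Janson (1997), Chapters 4 and 5].

*Mehler's formula.* If standard normal variables $Y,Y'$ are jointly Gaussian with correlation $t$, then $E\{e_k(Y')\mid Y\}=t^ke_k(Y)$. For $|t|<1$ their joint density, relative to the product of the marginal laws, is the $L^2$-convergent series $\sum_k t^ke_k(y)e_k(y')$.

*Hypercontractivity.* A polynomial $V$ of degree at most $k$ in jointly Gaussian variables satisfies $|V|_q\le(q-1)^{k/2}|V|_2$ for $q\ge2$.

## 2. Properties of MISE and of the optimal bandwidth

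We first record some facts about independent data, valid for any density $f\in L^2$. Put $\beta_h=K_h*f-f$. Then
$$
M^*(h)=A(h)-n^{-1}\|K_h*f\|^2,\qquad A(h)=\|\beta_h\|^2+(nh)^{-1}R(K).\tag{2.1}
$$
Since $1-\kappa(t)\asymp\min(1,t^2)$, Plancherel's identity shows that $\|\beta_h\|\to0$ as $h\to0$, that $\|\beta_h\|\ge C^{-1}\min(1,h^2)$, and that
$$
C^{-1}\|\beta_h\|\le\|\beta_{h'}\|\le C(h'/h)^2\|\beta_h\|\qquad\text{for }h\le h'.\tag{2.2}
$$
Hence $A(h)\ge C^{-1}n^{-4/5}$ and $M^*(h)\sim A(h)$, uniformly in $h$. Moreover $h^*$ exists for large $n$, with $M^*(h^*)\to0$, $h^*\to0$ and $nh^*\to\infty$. If $f''\in L^2$, then $h^{-2}\beta_h\to\frac12\mu_2f''$ in $L^2$, and $h^*$ is asymptotic to a constant multiple of $n^{-1/5}$.

We say that *conditions* (C) hold if $\{Y_i\}$ is a stationary Gaussian sequence with zero mean, unit variance and $\gamma(i)\to0$, and if $X_i=a(Y_i)$, with $a$ Borel, has a density $f\in L^p$ for some $p>2$. In that case $\rho=\sup_{i\ne0}|\gamma(i)|<1$, since $|\gamma(i)|=1$ would force $|\gamma(li)|=1$ for every $l$.

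With $(X,Y)=(X_0,Y_0)$, define
$$
f_k(x)=E\{e_k(Y)\mid X=x\}f(x),\qquad \bar e_k=n^{-1}\sum_{i=1}^ne_k(Y_i),
$$
$$
s_{nk}=E\bar e_k^{\,2}=n^{-2}\sum_{i,j=1}^n\gamma(i-j)^k,\qquad w_{nk}=s_{nk}-n^{-1}.
$$
Thus $f_0=f$ and $\int|f_k|\le1$. The $k$th Hermite coefficient of $y\mapsto K_h\{x-a(y)\}$ is $K_h*f_k(x)$. Therefore, for any $\gamma$ and any $f\in L^2$,
$$
M(h)=\|\beta_h\|^2+\sum_{k\ge1}s_{nk}\|K_h*f_k\|^2=M^*(h)+\sum_{k\ge1}w_{nk}\|K_h*f_k\|^2.\tag{2.3}
$$

There is an even $k\ge2$ with $f_k\ne0$. Otherwise, for every Borel set $S$, the even part of $1_S\circ a$ would equal $P(X\in S)$ almost everywhere. That even part takes only the values $0,\frac12,1$, whereas we may choose $P(X\in S)=\frac13$. Let $m$ be the least such $k$, and put
$$
W_n=\sum_{k=1}^ms_{nk}\|f_k\|^2,\qquad Q_n=M^*(h^*)+W_n,\qquad \tau_n=n^{-1}\sum_{|i|<n}|\gamma(i)|^{m+1}.
$$
Stopping at an even index is what allows the covariances to oscillate.

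**THEOREM 2.1.** *Under conditions* (C),
$$
\sup_{h>0}\left|\frac{M(h)}{M^*(h)+W_n}-1\right|\to0.
$$
*Consequently $h_0$ exists for large $n$, and $M(h^*)\sim M(h_0)\sim Q_n$.*

For an even, bounded, integrable Borel function $G$, write $c_{jk}(h)=\langle G_h*f_j,f_k\rangle$. Mehler's formula gives
$$
EG_h(X_0-X_i)=\sum_{k\ge0}\gamma(i)^kc_{kk}(h),\qquad i\ne0.\tag{2.4}
$$

**LEMMA 2.1.** *Under conditions* (C) *there exist $B\ge1$ and $\delta\in(0,1)$ such that, for each such $G$,*
$$
\|f_k\|\le B^{k+1},\qquad \sum_{k\ge0}\rho^k|c_{kk}(h)|\le Ch^{\delta-1}.\tag{2.5}
$$
*If $f$ is bounded, then $\|f_k\|^2\le\sup f$. Furthermore, $W_n\to0$ and $\tau_n=o(W_n+n^{-4/5})$.*

PROOF. Jensen's inequality gives $\|f_k\|^2\le E\{e_k(Y)^2f(X)\}$, which is at most $\sup f$. Since $Ef(X)^{p-1}<\infty$ and $p-1>1$, Hölder's inequality and hypercontractivity give the first bound in (2.5). Hence
$$
|c_{kk}(h)|\le C\min(B^{2k},h^{-1})\le CB^{2k\delta}h^{\delta-1},
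$$
and the second bound follows on choosing $\delta$ so that $\rho B^{2\delta}<1$.

Clearly $W_n\to0$. Because $m$ is even, $n^{-1}\sum_{|i|<n}\gamma(i)^m\le4s_{2n,m}$, and $s_{2n,m}\le s_{nm}$ by Minkowski's inequality. So, for every $L$,
$$
\tau_n\le(2L+1)n^{-1}+4W_n\|f_m\|^{-2}\sup_{|i|>L}|\gamma(i)|.\qquad\square
$$

We now fix $\rho_0=\min\{\frac12(1-\rho),(6B)^{-2}\}$ and an integer $N\ge1$ such that $|\gamma(i)|\le\rho_0$ for $|i|>N$.

PROOF OF THEOREM 2.1. Consider the terms $k>m$ of the last series in (2.3), writing each $w_{nk}$ as a sum over nonzero lags. By (2.5) with $G=J$, the lags $|i|\le N$ contribute $O(n^{-1}h^{\delta-1})$ and the others contribute $O(\tau_n)$. Since $\tau_n\ge n^{-1}$,
$$
M(h)=M^*(h)+\sum_{k=1}^ms_{nk}\|K_h*f_k\|^2+O(n^{-1}h^{\delta-1}+\tau_n).
$$
For each $\varepsilon>0$ we have $h^{\delta-1}\le\varepsilon h^{-1}+C_\varepsilon$. The remainder is therefore $o\{M^*(h)+W_n\}$, uniformly in $h$. The sum lies in $[0,W_n]$, and it is at least $(1-\varepsilon)W_n$ when $h\le h_1$, for some fixed $h_1=h_1(\varepsilon)>0$. For $h>h_1$, $M^*(h)$ is bounded away from zero while $W_n\to0$. This proves the expansion, and the rest follows from continuity of $M$. □

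Identity (2.3) also gives second-order information. Put
$$
\Omega_k(h)=\|f_k\|^2-\|K_h*f_k\|^2=\frac1{2\pi}\int\{1-\kappa(ht)^2\}|\mathcal Ff_k(t)|^2dt=\tfrac12\int J(z)\|f_k(\cdot+hz)-f_k\|^2dz.
$$
Suppose for a moment that the conditions of HLT's Theorem 2.2 hold, with $\rho>0$. Then $f$ is bounded and $f_k=e_k(b)\varphi(b)|b'|$, where $b=a^{-1}$. Differentiate using $(e_k\varphi)'=-(k+1)^{1/2}e_{k+1}\varphi$, and substitute $y=b(x)$. Their growth conditions on $b',b'',b'''$ give $\|f_k'\|^2\le C(k+1)$ and $f_1''\in L^2$. For compactly supported $K$ we have $1-\kappa(t)^2=\mu_2t^2+O(t^4)$, and so
$$
M(h)=M^*(h)+\sum_{k\ge1}w_{nk}\|f_k\|^2-\mu_2w_{n1}\|f_1'\|^2h^2+O\Big\{n^{-1}h^2\sum_{i=1}^n\gamma(i)^2+h^4|w_{n1}|\Big\}.\tag{2.6}
$$
This is their expansion of the effect of dependence, with a smaller remainder. It shows that their constant $B_0$ should be $-2\|f_1'\|^2$, which is always negative. In particular, the third case of their formula (2.16) does not occur.

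We next locate $h_0$ for general transformations. Let $r$ be the least $k\ge1$ with $f_k\ne0$.

**THEOREM 2.2.** *Assume conditions* (C), *that $f''\in L^2$, and that $\gamma(i)\sim ci^{-\alpha}$ with $c,\alpha>0$.*

(i) *If $r\alpha\ge\frac45$, then $h_0\sim h^*$.*

(ii) *Let $r\alpha<\frac45$. Suppose that, for some $\sigma\in(0,2]$ and as $h\to0$, $\Omega_r(h)\asymp h^\sigma$ and $\Omega_k(h)=O(h^\sigma)$ for each $k$. If $r\alpha>(4-\sigma)/5$, then $h_0\sim h^*$. If $r\alpha<(4-\sigma)/5$, then $h_0\asymp n^{-r\alpha/(4-\sigma)}$.*

(iii) *For each $\alpha<\frac45$ there is a transformation for which $X$ is standard normal and $h_0/h^*\to\infty$.*

PROOF. In case (i), $W_n=O(n^{-4/5})$. Theorem 2.1 then gives $A(h_0)\sim A(h^*)$, which implies $h_0\sim h^*$.

In case (ii), $f$ is bounded, $h_0\to0$ and $w_{nr}\asymp n^{-r\alpha}$. Also $w_{nk}=o(w_{nr})$ for each $k>r$, and $\sum_{k>1/\alpha}|w_{nk}|=O(n^{-1})$. By (2.3), uniformly in $h\le1$,
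$$
M(h)-\sum_{k\ge1}w_{nk}\|f_k\|^2=A(h)-\{1+o(1)\}w_{nr}\Omega_r(h)+O(n^{-1}).\tag{2.7}
$$
Now $CA(h)\ge\max(n^{-4/5},h^4)\ge n^{-(4-\sigma)/5}h^\sigma$. If $r\alpha>(4-\sigma)/5$, the right side of (2.7) is therefore uniformly asymptotic to $A(h)$, and $h_0\sim h^*$.

If $r\alpha<(4-\sigma)/5$, put $\ell=w_{nr}^{1/(4-\sigma)}$, so that $n^{1/5}\ell\to\infty$. At $h=t\ell$ the right side of (2.7), divided by $\ell^4$, is at least $C^{-1}t^4-Ct^\sigma-o(1)$, uniformly in $t$. For a small fixed $t$ it is eventually below a negative constant. Hence $h_0\asymp\ell$.

For (iii), take $\theta>0$ and put $\sigma=\theta/(1+\theta)$. Let $\varsigma:[0,\infty)\to\{-1,1\}$ be constant on $[0,1]$ and change sign in $(1,\infty)$ exactly at the points $1+j^{-\theta}$, $j\ge1$. The map $a(y)=y\,\varsigma(|y|)$ is an involution preserving the normal law, and $f_k(x)=\varsigma(|x|)^ke_k(x)\varphi(x)$.

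For small $|t|$, the points within $|t|$ of a sign change form a set of measure $O(|t|^\sigma)$. Thus $\|f_k(\cdot+t)-f_k\|^2=O(|t|^\sigma)$. At least $C^{-1}|t|^{\sigma-1}$ sign changes are further than $|t|$ from all others, and each contributes at least $C^{-1}|t|$ to $\|f_1(\cdot+t)-f_1\|^2$. So (ii) applies with $r=1$, and it suffices to choose $\sigma<4-5\alpha$. □

HLT's boundary $\frac25$ is the case $r=1$, $\sigma=2$.

## 3. Sharpness of the conditions

The two assumptions in (C) cannot be replaced by square integrability and ergodicity, respectively.

**THEOREM 3.1.** (i) *Let $\gamma(i)\sim ci^{-\alpha}$ with $c,\alpha>0$. If $\alpha>\frac45$, then $M(h^*)\sim\inf M$ for every $a$ with $f\in L^2$. If $\alpha<\frac45$, there is an $a$ with $f\in L^2$ for which*
$$
\limsup_{n\to\infty}M(h^*)/\inf M=\infty.\tag{3.1}
$$

(ii) *There is an ergodic stationary Gaussian sequence for which* (3.1) *holds with $a(y)=y$.*

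PROOF OF (i). Let $\alpha>\frac45$. For $1<q<2$ we have $\int|f_k|^q\le E\{|e_k(Y)|^qf(X)^{q-1}\}$. By Hölder's inequality and hypercontractivity, this grows at most exponentially in $k$. Young's inequality gives $\|K_h*f_k\|^2\le C\min(B_q^kh^{-\eta},h^{-1})$, where $\eta=2/q-1$ and $B_q$ is a constant. Separating small and large lags as in Section 2, we obtain, for some $\delta\in(0,1)$,
$$
|M(h)-M^*(h)|\le Cn^{-1}h^{\delta-1}+Ch^{-\eta}n^{-1}\sum_{i=1}^n|\gamma(i)|.
$$
Since $CA(h)\ge\max\{n^{-4/5},(nh)^{-1}\}\ge n^{-(4+\eta)/5}h^{-\eta}$, the right side is uniformly $o\{A(h)\}$ when $\eta$ is small.

Now let $\alpha<\frac45$. Consider the transformations $a$ for which $a(Y)$ has a density $f^a\in L^2$. Modulo null sets, they form a complete space under the metric
$$
E\min\{|a(Y)-\tilde a(Y)|,1\}+\|f^a-f^{\tilde a}\|.
$$
For an integer $q\ge1$, let $O_q$ consist of those $a$ for which there exist $n\ge q$, $h'>0$ and a compact interval $I\subset(0,\infty)$ with
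$$
\inf_{h\notin I}M^*(h)>\min_IM^*,\qquad \min_IM>qM(h').
$$
By (2.1), $M^*(h)$ is continuous in $a$, uniformly in $h$. Also
$$
M(h)=n^{-2}\sum_{i,j}EJ_h(X_i-X_j)-2\langle K_h*f,f\rangle+\|f\|^2
$$
is jointly continuous in $(a,h)$. So $O_q$ is open. Every member of $\bigcap_qO_q$ satisfies (3.1), and by Baire's theorem it suffices to prove that $O_q$ is dense.

Fix $a$ and $\eta>0$, and let $F$ be the distribution function of $a(Y)$. Choose a smooth, compactly supported density $f^\circ$, with distribution function $F^\circ$, so close to $f^a$ in $L^1\cap L^2$ that $(F^\circ)^{-1}\circ F\circ a$ is within $\eta$ of $a$. For large $y$, let $\mathcal E=\{y<|Y|<y+1\}$ and $p_0=P(\mathcal E)$. Take an even, smooth, compactly supported density $\psi$ with $p_0\|\psi\|=\eta$. For $\omega>0$, let $\Psi$ and $\Psi_\pm$ be the distribution functions of $\psi(x)$ and $\psi(x)(1\pm\sin\omega x)$. Define a new transformation as follows.

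* Off $\mathcal E$, put $X=(F^\circ)^{-1}\circ\tilde F\circ a(Y)$, where $\tilde F$ is the conditional distribution function of $a(Y)$ off $\mathcal E$.
* On $\mathcal E$, write $|Y|=\chi(V)$, where $V$ is conditionally uniform and $\chi:[0,1]\to[y,y+1]$ is continuous and increasing. Put $X=\Psi_\pm^{-1}(V)$, with the sign of $Y$.

Fix $y$ so large that the new transformation is within $3\eta$ of $a$ for every $\omega$, and that $y^2\eta^2>2q\sup f^\circ$.

The new density, $(1-p_0)f^\circ+p_0\psi$, is smooth and does not depend on $\omega$. As $\omega\to\infty$ we have $\Psi_\pm\to\Psi$ uniformly, and hence
$$
f_1(x)=u_0(x)+u(x)\sin\omega x+o(1)\quad\text{in }L^2.
$$
Here $u=p_0\chi(\Psi)\psi$ satisfies $\|u\|\ge y\eta$. The function $u_0$, contributed by the complement of $\mathcal E$, does not depend on $\omega$ and satisfies $\|u_0\|^2\le\sup f^\circ$. Continuity of translation in $L^2$ and the Riemann–Lebesgue lemma give, as $h\to0$ and $\omega\to\infty$,
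$$
\|K_h*f_1\|^2=\|u_0\|^2+\tfrac12\kappa(h\omega)^2\|u\|^2+o(1).
$$

Take $\alpha/4<t'<t<\frac15$, $\omega=n^t$, $h'=n^{-t'}$ and $I=[C^{-1}n^{-1/5},Cn^{-1/5}]$ with $C$ large. The first inequality defining $O_q$ holds for large $n$. On $I\cup\{h'\}$, both $M^*$ and the terms $k\ge2$ of the last series in (2.3) are $o(w_{n1})$, because $\|f_k\|^2\le\sup f$ for every $\omega$. Therefore
$$
\min_IM/w_{n1}\to\|u_0\|^2+\tfrac12\|u\|^2,\qquad M(h')/w_{n1}\to\|u_0\|^2,
$$
and the second inequality also holds for large $n$. □

PROOF OF (ii). Correlation functions form a compact metrizable space under pointwise convergence. Multiplying by the weights $(1-|i|/L)_+$ shows that those of finite support are dense. A stationary Gaussian sequence is ergodic if and only if its spectral measure has no atoms [Cornfeld, Fomin and Sinai (1982), Chapter 14]. By Wiener's lemma this is equivalent to $\liminf s_{n2}=0$. The ergodic correlation functions thus form a dense $G_\delta$ set.

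For each $q$, the set of $\gamma$ such that $M(h^*)>qM(h')$ for some $n\ge q$ and some $h'$ is open. It remains to show that this set is dense. Given $\gamma$ of finite support, put $\gamma_L(i)=\sum_{l\in\mathbb Z}\gamma(i+lL)$. For large $L$ this is a correlation function, since its discrete Fourier transform samples the spectral density of $\gamma$. Also $\gamma_L\to\gamma$.

Under $\gamma_L$, with $n=jL$, we have $s_{nk}=L^{-1}\sum_i\gamma(i)^k$. By (2.3), $M$ then differs by $O(L^{-1})$ from the MISE of $L$ independent observations. For fixed $j$, as $L\to\infty$,
$$
M(h^*)/\inf M\to\tfrac15(4j^{1/5}+j^{-4/5}),
$$
which exceeds $q$ when $j$ is large. □

## 4. Properties of empirical bandwidth selectors

### 4.1. Results and discussion

The cross-validation criterion of Rudemo (1982) and Bowman (1984) is
$$
CV(h)=\|\hat f_h\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).
$$
Let $\hat h$ be a measurable minimizer over $[n^{-1},1]$. We do not treat versions that leave out blocks of observations.

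We say that $G$ satisfies *condition* (K) if it is even and Lipschitz, and $|G(x)|+|G'(x)|\le C(1+|x|)^{-4}$ almost everywhere. The Gaussian and Epanechnikov kernels qualify. If $K$ satisfies (K), then so does $J$.

**THEOREM 4.1.** *Assume conditions* (C), *and that $K$ satisfies* (K). *Then*
$$
E|\Delta(\hat h)-\Delta(h^*)|=o\{M(h_0)\},\qquad E\Delta(\hat h)\sim M(h_0).
$$
*If also $f''\in L^2$, the same holds for any random bandwidth $\tilde h$ such that $\tilde h/h^*$ lies between two positive constants and tends to $1$ in probability.*

The last assertion covers HLT's trimmed plug-in rule whenever it is consistent. Symmetry of the transformation is therefore not needed for that rule to attain the minimum risk.

A more demanding benchmark is $\Delta_0=\inf_{h\ge1/n}\Delta(h)$.

**THEOREM 4.2.** *Assume conditions* (C), *and that $K$ satisfies* (K). *If $f''\notin L^2$, then $E\Delta(\hat h)\sim E\Delta_0$. If $f''\in L^2$, this relation holds if and only if*
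$$
\sum_{k=1}^ms_{nk}\langle f_k,f''\rangle^2=o(Q_n).\tag{4.1}
$$

To illustrate, let $\gamma(i)\sim ci^{-\alpha}$ with $c>0$. When $a(y)=y$ we have $m=2$ and $\langle f_1,f''\rangle=0$, so (4.1) holds for all $\alpha>0$. When $a(y)=e^y$ we have $f_1=-(xf)'$ and $\langle f_1,f''\rangle=\frac32\|f'\|^2$, so (4.1) holds exactly when $\alpha>\frac45$. For smaller $\alpha$, the best bandwidth for the sample uses its bias to cancel part of the error caused by long memory, and cross-validation does not.

### 4.2. Uniform expansions and proofs

We identify integrable functions with signed measures. The empirical measure decomposes as $P_n=f+D_n+Z_n$, where
$$
D_n=\sum_{k=1}^m\bar e_kf_k,\qquad Z_n=n^{-1}\sum_{i=1}^n\zeta(Y_i),\qquad \zeta(y)=\delta_{a(y)}-\sum_{k=0}^me_k(y)f_k,
$$
and $\delta_x$ is the point mass at $x$. Note that $E\|D_n\|^2=W_n$. For signed measures $\mu,\nu$, put $G_h[\mu,\nu]=\iint G_h(x-x')\mu(dx)\nu(dx')$. The next result is proved in Section 5.

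**THEOREM 4.3.** *Under conditions* (C), *if $G$ satisfies* (K), *then for each $\varepsilon>0$,*
$$
E\sup_{h\ge1/n}\left\{\Big|G_h[Z_n,Z_n]-\frac{G(0)}{nh}\Big|-\frac\varepsilon{nh}\right\}_+=O(\tau_n+n^{-1}\log n).
$$

Call a random function $x(h)$, depending on $n$, *negligible* if
$$
E\sup_{h\ge1/n}\{|x(h)|-\varepsilon A(h)\}_+=o(Q_n)\qquad\text{for every }\varepsilon>0.
$$
Sums of negligible functions are negligible. If $x$ is negligible, then $E|x(\tilde h)|=o(Q_n)$ for every random $\tilde h\ge n^{-1}$ with $EA(\tilde h)=O(Q_n)$.

Let $v=f''/\|f''\|$ if $f''\in L^2$, and $v=0$ otherwise. Put $S_n=\langle D_n,v\rangle$.

**LEMMA 4.1.** *Assume conditions* (C), *and that $K$ satisfies* (K). *There are random variables $C_n$, not depending on $h$, such that both of the following are negligible:*
$$
\Delta(h)-A(h)-\|D_n\|^2-2\|\beta_h\|S_n,\tag{4.2}
$$
$$
CV(h)-A(h)-C_n.\tag{4.3}
$$

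PROOF. *Step 1: two rules.* Put $\xi_h=K_h*Z_n$ and $\Lambda_n=\sum_{k=1}^m|\bar e_k|\,\|f_k\|$. Then $\|D_n\|\le\Lambda_n$, and $E\Lambda_n^4\le CW_n^2$ by hypercontractivity. By Theorem 4.3 with $G=J$, and Lemma 2.1, the function $\|\xi_h\|^2-R(K)/(nh)$ is negligible. Moreover,
$$
\|\xi_h\|^2\le C(nh)^{-1}+\Gamma_n\quad\text{for all }h\ge n^{-1},\qquad E\Gamma_n=o(Q_n).\tag{4.4}
$$
We use the following rules.

(a) Suppose that $x^2$ is negligible and that $y^2\le CA+\Gamma$, where $\Gamma\ge0$ is free of $h$ and $E\Gamma=O(Q_n)$. Then $xy$ is negligible. This follows from $|xy|\le\eta y^2+x^2/\eta$, on letting $n\to\infty$ and then $\eta\to0$. We may take $y$ to be $\|\beta_h\|$, $\|\xi_h\|$, $\Lambda_n$ or $(nh)^{-1/2}$.

(b) If $\omega$ is a fixed bounded function with $\omega(h)\to0$ as $h\to0$, then $\omega(h)\Lambda_n^2$ is negligible. Indeed, the range $h\le h_1$ contributes at most $CW_n\sup_{h\le h_1}|\omega(h)|$ to the expected supremum. On $h>h_1$, $A$ is bounded away from zero, so that range contributes $O(E\Lambda_n^4)=o(Q_n)$.

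Put $\vartheta_h=K_h*D_n-D_n$. By (b), $\|\vartheta_h\|^2$ is negligible.

Next, $\beta_h/\|\beta_h\|\to v$ weakly in $L^2$ as $h\to0$. This is clear if $f''\in L^2$. Otherwise $h^{-2}\|\beta_h\|\to\infty$ by Fatou's lemma, while $\langle\beta_h,u\rangle=O(h^2)$ for every smooth, compactly supported $u$. Rules (b) and (a) now show that
$$
\langle D_n,\beta_h\rangle-\|\beta_h\|S_n\quad\text{is negligible.}\tag{4.5}
$$

*Step 2: a linear bound.* Let $G$ be even, bounded and integrable, and let $u\in L^2$ be nonrandom. Then
$$
E\langle G_h*Z_n,u\rangle^2\le C\|u\|^2(n^{-1}h^{-1/2}+\tau_n).\tag{4.6}
$$
To see this, write the inner product as $n^{-1}\sum_i\psi(Y_i)$, where $\psi$ is $(G_h*u)\circ a$ with its Hermite terms of degree at most $m$ removed. For lags $|i|\le N$ use
$$
E\psi(Y)^2\le\sup|G_h*u|\,\|G_h*u\|\,\|f\|\le Ch^{-1/2}\|u\|^2.
$$
For $|i|>N$, (2.5) bounds the covariance $\sum_{k>m}\gamma(i)^k\langle G_h*u,f_k\rangle^2$ in absolute value by $C\|u\|^2|\gamma(i)|^{m+1}$.

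*Step 3: cross terms.* For a sequence $\eta_n\to0$, put $H=(n\eta_nQ_n)^{-1}$ and $\varepsilon_n=H^{1/2}+nH\tau_n$. For large $n$ we have $n^{-1}\le H\le Ch^*/\eta_n$. Since $h^*\to0$ and $\tau_n=o(Q_n)$, we can let $\eta_n$ decrease so slowly that $\eta_n^{-4}\varepsilon_n\to0$. We claim that
$$
T_1(h)=\langle\xi_h-\xi_H,\beta_h+\beta_H\rangle,\qquad T_2(h)=\langle\xi_h,\beta_h\rangle,\qquad T_3(h)=\langle\xi_h,D_n\rangle
$$
are negligible.

On $h\ge H$, (4.4) bounds $\|\xi_h\|^2$ and $\|\xi_H\|^2$ by $C\eta_nQ_n+\Gamma_n$. Also $\|\beta_H\|\le C\|\beta_h\|$ by (2.2). Rule (a) settles this range.

For $h\le H$, put $\dot K(x)=-\{xK(x)\}'$, so that $h\,\partial K_h/\partial h=\dot K_h$. Since $\mathcal F\dot K(t)=t\kappa'(t)=O\{\min(1,t^2)\}$, (2.2) gives
$$
\|\dot K_h*f\|+\|\beta_h\|\le C\|\beta_h\|\le C\eta_n^{-2}Q_n^{1/2}.
$$
We have $T_1(H)=0$ and
$$
hT_1'(h)=2\langle\dot K_h*Z_n,\beta_h\rangle,\qquad hT_2'(h)=\langle\dot K_h*Z_n,\beta_h\rangle+\langle\xi_h,\dot K_h*f\rangle.
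$$
Any continuously differentiable function $T$ satisfies
$$
\sup_{h\le H}(nh)^{1/2}|T(h)|\le(nH)^{1/2}|T(H)|+\int_0^H(ns)^{1/2}|T'(s)|\,ds.
$$
Minkowski's inequality and (4.6) therefore give, for $j=1,2$,
$$
E\sup_{h\le H}nh\,T_j(h)^2\le C\eta_n^{-4}\varepsilon_nQ_n=o(Q_n).
$$
Rule (a) with $y=(nh)^{-1/2}$ completes the treatment of $T_1$ and $T_2$.

The same argument, applied to $\langle\xi_h,f_k\rangle$ for $k\le m$, shows that $nh\,T_3(h)^2\le\Lambda_n^2\Xi_n$ for $h\le H$, where $E\Xi_n\le C\varepsilon_n$. The event $\mathcal E_n=\{\Xi_n>\varepsilon_n^{1/2}\}$ has probability tending to zero, and
$$
|T_3(h)|\le(nh)^{-1/2}\varepsilon_n^{1/4}\Lambda_n+\|\xi_h\|\Lambda_n1_{\mathcal E_n}.
$$
Since $E(\Lambda_n^21_{\mathcal E_n})\le CW_nP(\mathcal E_n)^{1/2}$, rule (a) applies to both terms. This proves the claim.

*Step 4: the expansions.* We have $\Delta(h)=\|D_n+\beta_h+\xi_h+\vartheta_h\|^2$. Expanding the square and using Steps 1 and 3 proves that (4.2) is negligible.

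For (4.3), put $\tilde f=f+D_n$ and $\Theta(h)=K_h[P_n,P_n]-K(0)/(nh)$. Then
$$
CV(h)=(J_h-2K_h)[P_n,P_n]+\frac{2K(0)}{nh}-\frac{2\Theta(h)}{n-1}.
$$
By Theorem 4.3, $|\Theta(h)|$ is at most $2\|\tilde f\|^2+\|\xi_h\|^2$ plus a negligible function. So $\Theta(h)/(n-1)$ is negligible. Now substitute $P_n=\tilde f+Z_n$, and note that
$$
(J_h-2K_h)[\tilde f,\tilde f]=\|\beta_h+\vartheta_h\|^2-\|\tilde f\|^2,
$$
$$
(J_h-2K_h)[Z_n,\tilde f]=(J_H-2K_H)[Z_n,\tilde f]+T_1(h)+\langle\xi_h-\xi_H,\vartheta_h+\vartheta_H\rangle.
$$
Since $H\to0$, we have $E\|\vartheta_H\|^2=o(Q_n)$, and all terms involving $\vartheta$ are negligible by (a). Finally, by Theorem 4.3, $(J_h-2K_h)[Z_n,Z_n]+2K(0)/(nh)$ differs negligibly from $R(K)/(nh)$. □

PROOF OF THEOREM 4.1. From $CV(\hat h)\le CV(h^*)$ and (4.3) we obtain $(1-\varepsilon)EA(\hat h)\le(1+\varepsilon)A(h^*)+o(Q_n)$ for each $\varepsilon\in(0,1)$. Also $A(h)\ge A(h^*)-Cn^{-1}$ for all $h$. Hence $\tilde h=\hat h$ satisfies
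$$
E|A(\tilde h)-A(h^*)|=o(Q_n).\tag{4.7}
$$
The other bandwidths in the theorem satisfy (4.7) by bounded convergence. In view of (4.2) and Theorem 2.1, it remains to show that
$$
E\big|(\|\beta_{\tilde h}\|-\|\beta_{h^*}\|)S_n\big|=o(Q_n).\tag{4.8}
$$

This is trivial if $v=0$. Otherwise $\|\beta_h\|\sim\frac12\mu_2\|f''\|h^2$ as $h\to0$. For a suitable constant $c_1>0$ it follows that, uniformly in $h>0$,
$$
A(h)=\{1+o(1)\}\Phi(\|\beta_h\|),\qquad \Phi(x)=x^2+c_1n^{-1}x^{-1/2}.\tag{4.9}
$$
Let $x_n\asymp n^{-2/5}$ minimize $\Phi$, so that $\Phi(x_n)\sim A(h^*)$. Since $\Phi''\ge2$, we have $(x-x_n)^2\le\Phi(x)-\Phi(x_n)$. By (4.7), $E(\|\beta_{\tilde h}\|-x_n)^2=o(Q_n)$, and the same holds for $h^*$. As $ES_n^2\le W_n$, the Cauchy–Schwarz inequality gives (4.8). □

PROOF OF THEOREM 4.2. We have $ES_n^2=\sum_{k=1}^ms_{nk}\langle f_k,v\rangle^2$ and $E\Delta_0\le E\Delta(\hat h)\sim Q_n$. So we must show that $E\Delta_0\sim Q_n$ if and only if $ES_n^2=o(Q_n)$.

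If $ES_n^2=o(Q_n)$, then $\|\beta_h\|S_n$ is negligible by rule (a). By (4.2), $E\Delta_0\ge(1-\varepsilon)\inf A+W_n-o(Q_n)$ for each $\varepsilon\in(0,1)$, as required.

For the converse we may assume $v\ne0$. Put $S_n^-=\max(-S_n,0)$ and $S'=\min(S_n^-,\|\beta_1\|)$. Let $\tilde h$ be the least solution of $\|\beta_h\|=x_n+\frac25S'$. For large $n$ it exists and exceeds $n^{-1}$. Since $\Phi''\le5$ on $[x_n,\infty)$,
$$
\Phi(\|\beta_{\tilde h}\|)\le\Phi(x_n)+\tfrac25S'^2,\qquad 2\|\beta_{\tilde h}\|S_n\le2x_nS_n-\tfrac45S'^2.
$$
As $ES_n=0$, (4.2) and (4.9) give
$$
E\Delta_0\le Q_n-\tfrac25ES'^2+o(Q_n).
$$
Now $ES'^2\ge E(S_n^-)^2-CES_n^4=E(S_n^-)^2-o(Q_n)$. By Hölder's inequality and hypercontractivity, $E(S_n^-)^2\ge\frac14(E|S_n|)^2\ge C^{-1}ES_n^2$. Thus $E\Delta_0\sim Q_n$ forces $ES_n^2=o(Q_n)$. □

## 5. Proof of Theorem 4.3

Put $g_h(y,z)=G_h[\zeta(y),\zeta(z)]$, so that $G_h[Z_n,Z_n]=n^{-2}\sum_{i,j}g_h(Y_i,Y_j)$. The function $g_h$ is symmetric. Its Hermite coefficients are $c_{jk}(h)$ when $j,k>m$, and zero otherwise. Let $\Pi=\sum_{k=0}^m|e_k|$. Since $|c_{jk}(h)|\le\sup|G_h*f_k|\le Ch^{-1/2}\|f_k\|$,
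$$
|g_h(y,z)-G_h\{a(y)-a(z)\}|\le Ch^{-1/2}\Pi(y)\Pi(z).\tag{5.1}
$$
Parts 1 and 2 treat
$$
U(h)=n^{-2}\sum_{|i-j|>2N}g_h(Y_i,Y_j),
$$
and Part 3 treats the remaining terms.

**PART 1. A SECOND MOMENT BOUND.** In this part $G$ need only be even, bounded and integrable. Put $\lambda=3\rho_0^{1/2}\le(2B)^{-1}$ and $d(h)=\sum_{j,k>m}\lambda^{j+k}|c_{jk}(h)|$. We show that
$$
EU(h)^2\le C\{n^{-2}h^{-1}+n^{-1}\tau_nh^{-3/4}+\tau_n^2d(h)^2\}.\tag{5.2}
$$

The left side is $n^{-4}$ times a sum of terms
$$
I=E\{g_h(Y_{i_1},Y_{i_2})g_h(Y_{i_3},Y_{i_4})\},\qquad |i_1-i_2|>2N,\quad|i_3-i_4|>2N.
$$
Say that distinct positions $u,w\in\{1,2,3,4\}$ are *linked* if $|i_u-i_w|\le N$. Each position is linked to at most one other, and that one lies in the opposite pair.

*Two links.* There are $O(n^2)$ such terms. Apply (2.4) to $G^2$, and use (2.5) and (5.1). This gives $Eg_h(Y_i,Y_j)^2\le Ch^{-1}$ for $|i-j|>N$. So $|I|\le Ch^{-1}$, which accounts for the first term in (5.2).

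In the remaining cases we extract independent noise from the unlinked variables. For each unlinked position $u$, put
$$
\rho_u=\max_{w\ne u}|\gamma(i_u-i_w)|\le\rho_0,\qquad t_u=(3\rho_u)^{1/2}.
$$
Take the covariance matrix of the distinct variables among $Y_{i_1},\dots,Y_{i_4}$, and replace the diagonal entry at each unlinked position $u$ by $t_u^2$. Since $\rho+2\rho_0\le1$, the new matrix is diagonally dominant, and hence nonnegative definite. We may therefore realize the joint law with
$$
Y_{i_u}=t_uY_u'+(1-t_u^2)^{1/2}Y_u''\qquad\text{for each unlinked }u.
$$
Here $Y_u'$ and $Y_u''$ are standard normal, and the $Y_u''$ are independent of each other, of all the $Y_w'$ and of the linked variables. By Mehler's formula, integrating out $Y_u''$ replaces $e_k(Y_{i_u})$ by $t_u^ke_k(Y_u')$. By hypercontractivity,
$$
|t_u^ke_k(Y_u')|_4\le(3\rho_u^{1/2})^k\le C\rho_u^{(m+1)/2}\lambda^k,\qquad k>m.\tag{5.3}
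$$

*One link.* By symmetry, suppose that positions 1 and 3 are linked. For $k>m$, the $k$th Hermite coefficient of $g_h(y,\cdot)$ is
$$
g_{hk}(y)=(G_h*f_k)\{a(y)\}-\sum_{j\le m}c_{jk}(h)e_j(y).
$$
Since $|c_{jk}(h)|\le|(G_h*f_k)(X)|_2$,
$$
|g_{hk}(Y)|_4^4\le CE\{(G_h*f_k)(X)\}^4\le C\sup|G_h*f_k|^3\,\|G_h*f_k\|\,\|f\|\le Ch^{-3/2}B^{4k}.
$$
Integrate out $Y_2''$ and $Y_4''$. Hölder's inequality and (5.3) then give
$$
|I|\le Ch^{-3/4}(\rho_2\rho_4)^{(m+1)/2}\le Ch^{-3/4}(\rho_2^{m+1}+\rho_4^{m+1}).
$$
Given the other three indices, the sum of $\rho_2^{m+1}$ over $i_2$ is at most $3n\tau_n$. Those three indices can be chosen in $O(n^2)$ ways. The same applies to $\rho_4$, and we obtain the second term in (5.2).

*No link.* Integrate out all four $Y_u''$. Hölder's inequality and (5.3) give
$$
|I|\le Cd(h)^2(\rho_1\rho_2\rho_3\rho_4)^{(m+1)/2}.
$$
Let $\gamma_1\ge\gamma_2$ be the two largest of the six numbers $|\gamma(i_u-i_w)|$. The two positions giving $\gamma_1$ have $\rho_u=\gamma_1$, and the other two have $\rho_u\le\gamma_2$. Thus $(\rho_1\rho_2\rho_3\rho_4)^{1/2}\le\gamma_1\gamma_2$. For any two distinct pairs of positions $\{u,w\}$ and $\{u',w'\}$,
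$$
\sum_{i_1,\dots,i_4}|\gamma(i_u-i_w)\gamma(i_{u'}-i_{w'})|^{m+1}\le n^4\tau_n^2.
$$
This gives the third term, and proves (5.2). □

**PART 2. UNIFORMITY IN $h$.** Now let $G$ satisfy (K). Put $\dot G(x)=-G(x)-xG'(x)$, taking $G'=0$ where it is undefined. Let $\dot U$ and $\dot d$ be the versions of $U$ and $d$ built from $\dot G$. For every $x$ we have $G_h(x)=-\int_h^\infty\dot G_s(x)\,ds/s$, and hence
$$
U(h)=-\int_h^\infty\dot U(s)\,ds/s.
$$
The function $\mathcal F\dot G(t)=t(\mathcal FG)'(t)$ is $O(t^2)$ and square integrable. So $\int_0^\infty|\mathcal F\dot G(st)|\,ds/s$ is finite, and it has the same value for all $t\ne0$. Plancherel's identity gives
$$
\int_0^\infty\dot d(s)\frac{ds}s\le C\sum_{j,k}\lambda^{j+k}\int|\mathcal Ff_j|\,|\mathcal Ff_k|\le C\sum_{j,k}(\lambda B)^{j+k}<\infty.\tag{5.4}
$$
It is this summability over all scales that avoids a logarithmic loss.

For $l\in\mathbb Z$, let $V_l=\int_{2^{-l-1}}^{2^{-l}}|\dot U(s)|\,ds/s$. By (5.2), (5.4) and Minkowski's inequality, $|V_l|_2\le x_l+y_l$, where
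$$
x_l=C\{n^{-1}2^{l/2}+(\tau_n/n)^{1/2}2^{3l/8}\},\qquad y_l\ge0,\qquad \sum_ly_l\le C\tau_n.
$$
For $h\ge n^{-1}$,
$$
|U(h)|\le\sum_{l:\,2^l<1/h}V_l\le\frac{2\varepsilon}{nh}+\sum_{l<0}V_l+\sum_{0\le l\le\log_2n}(V_l-\varepsilon2^l/n)_+.
$$
The sum over $l<0$ has expectation $O(\tau_n)$, because $\tau_n\ge n^{-1}$. For $t>0$ we have $E(V_l-t)_+\le x_l^2/t+2y_l$. Indeed, if $y_l\ge x_l$ then $EV_l\le2y_l$, and otherwise we use $(V_l-t)_+\le V_l^2/(4t)$. The last sum therefore has expectation at most
$$
C\tau_n+C\varepsilon^{-1}\sum_{0\le l\le\log_2n}(n^{-1}+\tau_n2^{-l/4})=O(\tau_n+n^{-1}\log n).\qquad\square
$$

**PART 3. TERMS NEAR THE DIAGONAL.** Put
$$
L_i(h)=\sum_{j=1}^{2N}(1+|X_{i+j}-X_i|/h)^{-4},\qquad \bar L(h)=n^{-1}\sum_{i=1}^nL_i(h),\qquad \bar\Pi=n^{-1}\sum_{i=1}^n\Pi(Y_i)^2.
$$
By (5.1) and condition (K),
$$
\Big|G_h[Z_n,Z_n]-U(h)-\frac{G(0)}{nh}\Big|\le\frac{C\bar L(h)}{nh}+\frac{C\bar\Pi}{nh^{1/2}}.
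$$
The last term is at most $\varepsilon/(nh)+C\bar\Pi^2/(\varepsilon n)$, and $E\bar\Pi^2\le C$. It remains to prove that, for each $\varepsilon>0$,
$$
E\sup_{h\ge1/n}(nh)^{-1}\{\bar L(h)-\varepsilon\}_+=O(n^{-1}\log n).\tag{5.5}
$$

Each $L_i(h)$ is nondecreasing in $h$ and bounded by $2N$. By (2.4) and (2.5), $EL_i(h)^2\le Ch^\delta$. Fix an integer $q\ge2/\delta$. Express each block $(Y_i,\dots,Y_{i+2N})$ in an orthonormal basis of its span, using the same linear map for every $i$.

As the minimum distance between $i_1,\dots,i_q$ grows, the covariance matrix of the $q$ standardized blocks tends to the identity. So there is an $N'$ such that, when all distances exceed $N'$, the joint density of the blocks relative to the product of their laws has $L^2$ norm at most 2. For such indices and $h\le1$, the Cauchy–Schwarz inequality gives
$$
E\prod_{u=1}^qL_{i_u}(h)\le2\{EL_0(h)^2\}^{q/2}\le Ch.
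$$
All other index sets contribute at most $C/n$ to $\bar L(h)^q$, deterministically. For large $n$ this is less than $\varepsilon^q/2$. Markov's inequality then gives $P\{\bar L(h)>\varepsilon\}\le C\varepsilon^{-q}h$ for all $h\le1$.

By monotonicity, each dyadic interval meeting $[n^{-1},1]$ contributes $O(n^{-1})$ to the left side of (5.5). The range $h\ge1$ contributes at most $2N/n$. This proves (5.5). Together with Part 2, and since $\varepsilon$ is arbitrary, it proves the theorem. □
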